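\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\title{Minimax multi-level monotonicity testing by Poisson completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study monotonicity testing in white Gaussian noise through the signs of the Haar coefficients. Golubev and Pouet located the critical signal/noise ratios of their Bayes and MAP tests up to a diverging gap. We determine which type II errors arbitrary tests can attain, at all amplitudes simultaneously. The accuracy at bandwidth $2^{-k}$ is $O(k^{-3/2})$, plus a power of the largest bandwidth used. The optimal tests are Bayes tests applied after the p-values have been completed with artificial Poisson points. At a given level such a test is asymptotically most stringent, with an explicit constant, and the exponent $3/2$ is sharp. It follows that the critical signal/noise ratio is governed by the entropy of a tilted prior. We also compute the exact price of adaptation to the prior.
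\end{abstract}

\section{Introduction}

Suppose we observe
\[
Y(t)=f(t)+\sigma n(t),\quad t\in[0,1],
\]
with standard white Gaussian noise $n(\cdot)$ and known $\sigma$, and must decide whether $f$ is non-decreasing. Optimality for this problem is usually expressed by separation rates or leading constants over smoothness classes, see \cite{DS,ABD,C}. Golubev and Pouet \cite{GP} avoid smoothness assumptions by working with
\[
\theta_{h,t}=\frac1h\int_t^{t+h}f-\frac1h\int_{t-h}^tf,\qquad h=2^{-k},\quad t=(2i-1)h,
\]
where $k\ge1$ and $1\le i\le n_k=2^{k-1}$. Dividing the empirical versions of these functionals by $-\sigma\sqrt{2/h}$ gives independent observations
\[
X_{k,i}\sim\mathcal N(\mu_{k,i},1).
\]
The null hypothesis is $\mu\le0$ coordinatewise. A possibly randomized test $T$ has level $\alpha$ if $\E_\mu T\le\alpha$ for all such $\mu$. As in \cite{GP}, its type II error at resolution level $k$ and amplitude $a\ge0$ is
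\begin{equation}\label{beta}
\beta_k(T,a)=\frac1{n_k}\sum_{i=1}^{n_k}\sup\bigl\{\E_\mu(1-T):\ \mu_{k,i}=a,\ \text{all other entries}\le0\bigr\}.
\end{equation}
Its average error for a prior $\pi$ on the levels is $\bar\beta_\pi(T,\mathbf a)=\sum_k\pi_k\beta_k(T,a_k)$. We write $\beta^0_k(T,a)\le\beta_k(T,a)$ for \eqref{beta} with all other entries equal to zero.

Let $\phi,\Phi$ be the standard Gaussian density and distribution function. Put $\Psi=1-\Phi$, with $\Psi^{-1}(\tau)=-\infty$ for $\tau\ge1$. Let $H_\pi$ be the entropy of $\pi$ and
\[
R_k(q,H)=2(q+\log n_k+H)-\log[4\pi(q+\log n_k+H)].
\]
The main results of \cite{GP}, Theorems 3 and 4, concern a MAP test and a Bayes test. They assume that $\max_k\pi_k\to0$ and that $\log(1/\pi_k)$ concentrates near $H_\pi$. Roughly, for a suitable $q=q(\alpha)$, the average error is at least $(1-\alpha)\Psi(x)$ below the amplitudes $\sqrt{R_k(q,H_\pi)}+x$, and it tends to zero above $\sqrt{R_k(q,H_\pi)}+\sqrt{\epsilon\log H_\pi}$.

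When the other entries vanish, the limit $(1-\alpha)\Psi(x)$ is classical for one level \cite{BB,IS}. Sharpnack and Arias-Castro \cite{SA} obtained it for multiscale scans, and Burnaev and Golubev \cite{BG} described signals that MAP and Bayes tests with non-uniform priors cannot detect. Such limits do not identify $q$ or $H$, which typically move $\sqrt{R_k}$ by $o(1)$. Walther and Perry \cite{WP} explain why terms of this size nevertheless matter.

The supremum in \eqref{beta} is a second difficulty. A MAP test rejects when $X_{k,i}\ge c_k$ for some $k,i$, and level $\alpha$ forces $c_k\ge\sqrt{2\log n_k}-o(1)$. Sending the other entries to $-\infty$ gives
\begin{equation}\label{map}
\beta_k(T,a)=\Phi(c_k-a)\ge\Psi\bigl(a-\sqrt{2\log n_k}\bigr)-o(1),
\end{equation}
so the factor $1-\alpha$ is lost. Loss of power caused by slack inequalities is familiar in moment inequality testing, where it motivates moment selection \cite{AS}. See \cite{A,CCK} for minimax results in that setting.

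This paper resolves both difficulties. Its main result, Theorem \ref{main}, gives matching non-asymptotic bounds over all tests, with no condition on a prior. Theorem \ref{stringent} shows that their accuracy is of the best possible order. Theorem \ref{snr} identifies the optimal $q$ and $H$, and Theorems \ref{adapt} and \ref{fixed} treat unknown priors. To our knowledge, none of these statements follows from the works above. The optimal tests are randomized and their numerical constants are not optimized.

Throughout, $\alpha\in(0,1)$ is fixed. The constants $C$, and those in $O(\cdot)$, depend only on $\alpha$ unless stated otherwise.

\section{Testing at a given resolution level}

\subsection{A Poisson completion}

Let $X\sim\mathcal N(\mu,I_n)$. If $\mu=0$, the small rescaled p-values $n\Psi(X_i)$ nearly form a Poisson process of rate one. Negative entries of $\mu$ lower the intensity at $s$ to $g(\Psi^{-1}(s/n))$, where $g(z)=n^{-1}\sum_ie^{\mu_iz-\mu_i^2/2}$. We estimate $g$ where observations are plentiful, extrapolate it, and simulate the missing points.

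Put
\[
M=n^{0.01},\quad \delta=n^{-0.12},\quad m=\lfloor0.03\log n\rfloor,\quad U=\sqrt{2\log n},
\]
and, for $j=1,\dots,m$,
\[
z_j=\Bigl(0.7+\frac{0.1j}{m}\Bigr)U,\qquad
\tilde g_j=\frac1{n\delta}\sum_{i=1}^n\frac{\mathbf 1\{z_j-\delta\le X_i\le z_j\}}{\phi(X_i)}.
\]
Let $\hat g$ be the polynomial of degree less than $m$ with $\hat g(z_j)=\tilde g_j$, and $\hat g=0$ if $m=0$. The \emph{completed process} $\hat\Pi$ consists of
\begin{itemize}
\item the retained points, namely those $n\Psi(X_i)$ that do not exceed $M$;
\item a simulated Poisson process on $(0,\infty)$ with intensity $\min\{1,[1-\hat g(\Psi^{-1}(s/n))]_+\}$ for $s\in[1/M,M]$ and intensity one elsewhere.
\end{itemize}
An \emph{alarm} occurs if more than $2M$ points are retained or if some $\tilde g_j>2$.

Let $\Pi$ be a Poisson process of rate one on $(0,\infty)$. Let $V_a=\Psi(a+\xi)$, where $\xi\sim\mathcal N(0,1)$ is independent of $\Pi$.

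\begin{proposition}\label{completion}
There is an absolute constant $C_0$ with the following property. Let $\mu\in\mathbb R^n$. Either put $\Pi'=\Pi$, or distinguish an entry of $\mu$ with value $a\ge0$ and put $\Pi'=\Pi\cup\{nV_a\}$. There is a coupling in which, with probability at least $1-C_0n^{-1/200}$, an alarm occurs or $\hat\Pi\supseteq\Pi'$.

If all undistinguished entries are non-positive, there is a coupling in which, with at least this probability, no alarm occurs and $\hat\Pi=\Pi'$.
\end{proposition}

\subsection{A Bayes test}

Let $\mathcal E_1<\mathcal E_2<\cdots$ be the points of $\Pi$ and $\gamma$ be Euler's constant. As in \cite{BG,GP}, consider the 1-stable variable
\[
\zeta=\sum_{j\ge1}\Bigl(\frac1{\mathcal E_j}-\frac1j\Bigr)=Z\bigl(\{1/s:s\in\Pi\}\bigr),
\]
where
\[
Z(N)=\limsup_{\epsilon\to0}\Bigl[\sum_{y\in N,\,y>\epsilon}y+\log\epsilon\Bigr]-\gamma .
\]
Denote its density by $p$, and define $q=q_\alpha$ by $\Prob\{\zeta>q\}=\alpha$.

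Let $\hat\Pi_k$ be the completed process at level $k$, and put
\[
T_k^B=\frac{\alpha}{\alpha+C_0n_k^{-1/200}}\,\mathbf 1\bigl\{\text{alarm, or }Z(\{1/s:s\in\hat\Pi_k\})>q\bigr\}.
\]
Apart from the completion, this uses the Bayes statistic of \cite{GP}, which is equivalent to the harmonic mean p-value \cite{W}. Adding a point $y$ to $N$ increases $Z(N)$ by $y$. So by Proposition \ref{completion}, $T_k^B$ has level $\alpha$ and
\begin{equation}\label{b}
\beta_k(T_k^B,a)=b(1/n_k,a)+O(n_k^{-1/200}),\qquad b(\tau,a)\stackrel{\rm def}{=}\Prob\{\zeta+\tau/V_a\le q\}.
\end{equation}
The function $b$ is continuous and non-increasing in both arguments. Let $q_\alpha^*$ and $\varsigma_\alpha^2$ be the mean and variance of $\log(q-\zeta)$ given $\zeta<q$.

\begin{proposition}\label{expansion}
Let $r=\Psi^{-1}(\tau e^{-q^*_\alpha})\ge1$ and $x=a-r$. Uniformly in $a\ge0$,
\[
b(\tau,a)=(1-\alpha)\Bigl[\Psi(x)+\frac{\varsigma_\alpha^2\,x\phi(x)}{2r^2}\Bigr]+O(r^{-3}).
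\]
\end{proposition}

We compare $T_k^B$ with the envelope $\beta_k^*(a)=\inf_T\beta_k(T,a)$, in which the test may depend on $a$. Here and below, $\inf_T$ is over all tests of level $\alpha$. Define
\[
\Gamma(y,y')=p(q-y-y')-\frac{p(q-y)p(q-y')}{p(q)}
\]
and
\[
D_\alpha=\int_0^\infty p(q-y)\log^2y\,dy+\int_0^\infty\!\!\int_0^\infty\Gamma(y,y')\frac{\log y\,\log y'}{yy'}\,dy\,dy'.
\]

\begin{theorem}\label{stringent}
We have $0<D_\alpha<\infty$. Let $u=\Psi^{-1}(1/n_k)$. As $k\to\infty$, uniformly in $a\ge0$,
\begin{equation}\label{short}
\beta_k(T_k^B,a)-\beta_k^*(a)=\frac{D_\alpha}{2u^3}\bigl[(a-u)^2\phi(a-u)+o(1)\bigr].
\end{equation}
Moreover,
\[
\inf_T\sup_{a\ge0}\bigl[\beta_k(T,a)-\beta_k^*(a)\bigr]=\frac{D_\alpha+o(1)}{4e\sqrt\pi\,(\log n_k)^{3/2}},
\]
and $T_k^B$ attains the right-hand side. Thus $T_k^B$ is asymptotically most stringent.
\end{theorem}

\section{Multi-level testing}

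\subsection{Multi-level Bayes tests}

Fix a probability vector $w=(w_k)_{k\ge1}$ and an integer $k_0\ge1$. Complete the levels $k\ge k_0$ independently. For $k<k_0$, let $\hat\Pi_k$ be independent simulated copies of $\Pi$. With $\varepsilon=C_0\sum_{k\ge k_0}n_k^{-1/200}$, define
\[
T^B_{w,k_0}=\frac{\alpha}{\alpha+\varepsilon}\,\mathbf 1\bigl\{\text{some alarm, or }Z(\{w_k/s:\ s\in\hat\Pi_k,\ w_k>0\})>q\bigr\}.
\]
The next theorem says that these tests form an approximately complete class.

\begin{theorem}\label{main}
\emph{(i)} For every $w$ and $k_0$, the test $T^B_{w,k_0}$ has level $\alpha$. For all $k\ge k_0$ and $a\ge0$,
\[
\sup_{\mu:\ \max_i\mu_{k,i}\ge a}\E_\mu(1-T^B_{w,k_0})\le b(w_k/n_k,a)+C2^{-k_0/200}.
\]
\emph{(ii)} For every test $T$ with $\E_0T\le\alpha$ there is a probability vector $w$ such that, for all $k\ge1$ and $a\ge0$,
\[
\beta_k^0(T,a)\ge b(w_k/n_k,a)-Ck^{-3/2}.
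\]
\end{theorem}

\begin{rem}
Part (i) allows the other entries to have any sign, so there may be many violations of monotonicity. Part (ii) uses only $f=0$ and multiples of single Haar functions. Hence the theorem also holds for the null hypothesis that $f$ is non-decreasing.

By \eqref{b} and \eqref{short}, the remainder in (ii) cannot be replaced by $o(k^{-3/2})$ uniformly in $T$. By Theorem \ref{fixed} below, (i) needs a remainder that does not vanish as $k\to\infty$.
\end{rem}

Averaging over $k$, with $k_0=\lceil200\log_2(2/\epsilon)\rceil$, gives the minimax error for every prior.

\begin{cor}
For every prior $\pi$ and all amplitudes $\mathbf a$, with $\epsilon=\max_k\pi_k$,
\[
\inf_T\bar\beta_\pi(T,\mathbf a)=\inf_w\sum_k\pi_k\,b(w_k/n_k,a_k)+O\bigl(\epsilon\log(2/\epsilon)\bigr).
\]
\end{cor}

\subsection{The critical signal/noise ratio}

In this subsection and in Section \ref{adaptive}, $x\in\mathbb R$ is fixed and constants may depend on it. For $H\ge0$ put
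\[
r_k(H)=\Psi^{-1}\bigl(e^{-q_\alpha^*-H}/n_k\bigr),\qquad a_k(H)=[r_k(H)+x]_+ .
\]
As $k\to\infty$ we have $r_k^2(H)=R_k(q^*_\alpha,H)+o(1)$, so these amplitudes have the form considered in \cite{GP}. Define the \emph{tilted prior}
\[
\pi_k^\dagger=\frac{\pi_k}{G_\pi\sqrt{2k\log2}},\qquad G_\pi=\sum_k\frac{\pi_k}{\sqrt{2k\log2}}.
\]

\begin{theorem}\label{snr}
Let $\pi$ and $H\ge0$ be such that
\[
\Delta=\sum_k\frac{\pi_k}{k}\Bigl[1+H^2+\log^2\frac{k}{\pi_k}\Bigr]<\infty .
\]
Then
\[
\inf_T\bar\beta_\pi(T,\mathbf a(H))=(1-\alpha)\bigl[\Psi(x)+\phi(x)G_\pi(H_{\pi^\dagger}-H)\bigr]+O(\Delta).
\]
The right-hand side is attained by $T^B_{\pi^\dagger,k_0}$ with a suitable $k_0$.
\end{theorem}

The tilt appears because the error at level $k$ has derivative of order $k^{-1/2}$ in $\log w_k$. Weighting tests by such derivatives is an idea of Spj{\o}tvoll \cite{Sp}.

To express the result as a signal/noise ratio, put
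\[
H(T,\pi)=\inf\bigl\{H\ge0:\ \bar\beta_\pi(T,\mathbf a(H))\le(1-\alpha)\Psi(x)\bigr\}.
\]
Following \cite{GP}, consider the priors $\pi_k^\omega\propto\nu(k/\omega)$. We take $\nu$ to be a bounded Riemann integrable density supported in $[0,1]$, and constants may depend on $\nu$. Let $\nu^\dagger$ be the density proportional to $\nu(t)/\sqrt t$. For $H=O(\log\omega)$ we have $\Delta=O(\omega^{-1}\log^3\omega)$, whereas $G_{\pi^\omega}\asymp\omega^{-1/2}$. Theorem \ref{snr} and convergence of Riemann sums therefore give the following.

\begin{cor}\label{oracle}
As $\omega\to\infty$,
\[
H^*(\omega)\stackrel{\rm def}{=}\inf_TH(T,\pi^\omega)=\log\omega-\int_0^1\nu^\dagger\log\nu^\dagger+o(1).
\]
\end{cor}

For uniform $\nu$ this is $\log\omega+\log2-1+o(1)$, while the entropy of the prior itself is $\log\omega+o(1)$. For every MAP test of level $\alpha$, in contrast, $H(T,\pi^\omega)$ is at least of order $\sqrt\omega$. This follows from \eqref{map} and the last step of the proof of Theorem \ref{fixed}.

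\section{Adaptive multi-level tests}\label{adaptive}

Theorem 5 of \cite{GP} gives an adaptive MAP test whose critical ratio contains an extra term of order $\log\log\omega$. It gives no lower bound for other tests. We first suppose that $\omega$ is only known to lie in a wide interval.

\begin{theorem}\label{adapt}
Let $\omega_1/\omega_0\to\infty$, $\omega_0\to\infty$ and $\log\omega_1=o(\sqrt{\omega_0})$. Then
\begin{multline*}
\inf_T\sup_{\omega_0\le\omega\le\omega_1}\bigl[H(T,\pi^\omega)-H^*(\omega)\bigr]\\
=\log\log\frac{\omega_1}{\omega_0}+\int_0^1\nu^\dagger(t)\log[t\nu^\dagger(t)]\,dt+o(1).
\end{multline*}
The right-hand side is attained by a test $T^B_{w,k_0}$ that depends on neither $\nu$ nor $x$.
\end{theorem}

For uniform $\nu$ the integral equals $-1-\log2$. Over an unbounded range of $\omega$, the price relative to the best test is much larger.

\begin{theorem}\label{fixed}
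Every fixed test $T$ of level $\alpha$ satisfies
\[
\liminf_{k\to\infty}\beta_k\bigl(T,\sqrt{2\log n_k}+x\bigr)>(1-\alpha)\Psi(x),\qquad
\liminf_{\omega\to\infty}\frac{H(T,\pi^\omega)}{\sqrt\omega}>0 .
\]
\end{theorem}

\section{Appendix}

We use the Mecke formula \cite{LP}: for a Poisson process $N$ with intensity $\lambda$ and $G\ge0$,
\[
\E\sum_{y\in N}G(y,N)=\int\E\, G(y,N\cup\{y\})\,\lambda(dy).
\]
The density of $V_a$ is $f_a(\tau)=\exp[a\Psi^{-1}(\tau)-a^2/2]$ on $(0,1)$ and zero on $[1,\infty)$. It is non-increasing, so $\tau f_a(\tau)\le1$.

The 1-stable density $p$ is positive on $\mathbb R$, see \cite{Z}. It also satisfies
\begin{equation}\label{density}
|p^{(j)}(s)|\le C\min(1,e^s),\qquad j=0,1,2.
\end{equation}
Indeed, $p(s)$ and a multiple of $e^{-s}p(s)$ are infinitely divisible densities with L\'evy measures $y^{-2}dy$ and $e^{-y}y^{-2}dy$ on $(0,\infty)$. Both characteristic functions decay exponentially, so both densities have bounded derivatives.

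\subsection{Proof of Proposition \ref{completion}}

We may assume that $n$ is large. Call $\mu$ \emph{slack} if all its undistinguished entries are non-positive.

\medskip\noindent\textbf{I. Estimation at the nodes.}
Let $p_i=\Prob\{n\Psi(X_i)\le M\}$. If $\sum_ip_i>4M$, Chebyshev's inequality gives an alarm with probability at least $1-1/M$, and there is nothing to prove. So assume $\sum_ip_i\le4M$.

Call $i$ \emph{regular} if it is undistinguished and $p_i\le M^{-2}$. At most $4M^3+1$ indices are irregular. In this proof, put
\[
g(z)=\frac1n\sum_{i\text{ regular}}e^{\mu_iz-\mu_i^2/2},\qquad \bar g(z)=\frac1\delta\int_{z-\delta}^zg .
\]
Each observation contributes at most $Cn^{-0.24}$ to $\tilde g_j$. Thus the irregular indices contribute at most $Cn^{-0.21}$ in total. The regular part has mean $\bar g(z_j)$ and variance at most $Cn^{-0.24}\bar g(z_j)$.

If some $\bar g(z_j)>4$, an alarm occurs with probability at least $1-Cn^{-0.24}$. We may therefore assume that all $\bar g(z_j)\le4$, and then
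\[
\E|\tilde g_j-\bar g(z_j)|\le Cn^{-0.12}.
\]
For slack $\mu$, every undistinguished index has $p_i\le M/n$ and is regular, and $\bar g(z_j)\le1$. Both assumptions then hold, and an alarm has probability at most $C/M+Cmn^{-0.24}$.

\medskip\noindent\textbf{II. Extrapolation.}
For $s\in[1/M,M]$, the point $z=\Psi^{-1}(s/n)$ lies in $[0.95U,1.05U]$. Hence $0<z-z_j\le0.35U$. The absolute values of the Lagrange weights at $z$ sum to at most
\[
\sum_{j=1}^m\frac{(3.5m)^{m-1}}{(j-1)!\,(m-j)!}=\frac{(7m)^{m-1}}{(m-1)!}\le e^{3m}\le n^{0.09}.
\]
So, with $\mathcal L$ denoting interpolation at the nodes, $\E|\hat g(z)-\mathcal L\bar g(z)|\le Cn^{-0.03}$.

Let $e_i(z)=e^{\mu_iz-\mu_i^2/2}$, and let $\bar e_i(z)$ be its average over $[z-\delta,z]$. For some $z'\in[z_1,z]$,
\[
\bar e_i(z)-\mathcal L\bar e_i(z)=\frac{\bar e_i^{(m)}(z')}{m!}\prod_{j}(z-z_j).
\]
If $\mu_i\le0$, then $|\bar e_i^{(m)}(z')|\le|\mu_i|^me^{-0.7U|\mu_i|}\le m!\,(0.7U)^{-m}$. The remainder is then at most $2^{-m}\le2n^{-0.02}$ in absolute value, and $|\bar e_i(z)-e_i(z)|\le\delta$. If $\mu_i>0$, the remainder is positive, so $\mathcal L\bar e_i(z)\le\bar e_i(z)\le e_i(z)$. Consequently
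\begin{equation}\label{extra}
\E[\hat g(z)-g(z)]_+\le Cn^{-0.02}.
\end{equation}
For slack $\mu$ the same bound holds for $\E|\hat g(z)-g(z)|$.

\medskip\noindent\textbf{III. Coupling.}
A single point present with probability $p_i$ is within $p_i^2$ in total variation of the Poisson process with the same mean measure. Hence the retained regular points can be coupled with a Poisson process of intensity $g(\Psi^{-1}(s/n))$ on $(0,M]$, with failure probability at most $4/M$.

Generate the simulated points as the first coordinates of those points of an independent planar Poisson process that lie below the graph of their intensity. Compare this graph on $(0,M]$ with the deterministic graph $[1-g(\Psi^{-1}(s/n))]_+$. By \eqref{extra}, all points below the deterministic graph are selected, except with probability $CMn^{-0.02}$. For slack $\mu$, no other points over $(0,M]$ are selected, except with probability $CMn^{-0.02}+1/M$.

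Superpose the two Poisson processes with deterministic intensities on $(0,M]$ and the simulated points in $(M,\infty)$. The total intensity is at least one, and exactly one for slack $\mu$. Thinning produces a copy of $\Pi$ independent of the distinguished observation. This proves the proposition, except that $nV_a$ is added to $\Pi$ only when $nV_a\le M$.

By the Mecke formula, the law of $\Pi\cup\{nV_a\}$ on the event $\{nV_a>M\}$ has density $\sum_{s\in\Pi,\,s>M}n^{-1}f_a(s/n)$ with respect to the law of $\Pi$. This density has mean $\Prob\{nV_a>M\}$ and variance at most $n^{-1}f_a(M/n)\le1/M$. So omitting the point on this event changes the law by at most $M^{-1/2}=n^{-1/200}$ in total variation. \qed

\subsection{Proof of Proposition \ref{expansion}}

The Gaussian hazard rate $\varrho=\phi/\Psi$ satisfies $0<\varrho'<1$, and $z<\varrho(z)<z+1/z$ for $z>0$. Let $u=\Psi^{-1}(\tau)>0$ and $u(s)=\Psi^{-1}(\tau e^{-s})$. Since $u'(s)=1/\varrho(u(s))$, the function $u(s)$ is increasing and concave.

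For $s\ge-u^2/4$ we have $u(s)\ge u/2$, because $\int_{u/2}^u\varrho\ge3u^2/8$. On this range $u'(s)\le2/u$ and $|u''(s)|\le8/u^3$, so
\begin{equation}\label{quantile}
0\le u+\frac{s}{\varrho(u)}-u(s)\le\frac{4s^2}{u^3}.
\end{equation}

Let $\eta$ have the law of $\log(q-\zeta)$ given $\zeta<q$. By \eqref{density} it has all moments, and conditioning on $\zeta$ gives
\[
b(\tau,a)=(1-\alpha)\,\E\,\Phi\bigl(\Psi^{-1}(\tau e^{-\eta})-a\bigr).
\]
Put $\eta_0=\eta-q_\alpha^*$ and apply \eqref{quantile} with $r$ in place of $u$. Outside an event of probability $O(r^{-6})$, the argument of $\Phi$ equals $-x+\eta_0/r+O((1+\eta_0^2)r^{-3})$. Taylor's formula proves the proposition. \qed

\medskip
We record one more consequence. For large $u$, $|\eta|\le u$ implies $|u(\eta)-u|\le2$. Hence
\begin{equation}\label{tails}
b(\tau,u+\sqrt u)\le Cu^{-4},\qquad b(\tau,u-\sqrt u)\ge1-\alpha-Cu^{-4}.
\end{equation}

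\subsection{The Poisson model}

In the \emph{Poisson model}, the null hypothesis is that we observe independent copies $\Pi_k$, $k\ge1$, of $\Pi$. Under the alternative $(k,a)$, an independent point $n_kV_a$ is added to $\Pi_k$. Let $b_k(F,a)$ be the type II error of a test $F$ in this model.

\begin{lemma}\label{blackwell}
Let $\E_0T\le\alpha$ and $0\le a_k\le a_k'$. There is a test $F$ of size $\alpha$ in the Poisson model such that $b_k(F,a_k')\le\beta_k^0(T,a_k)$ for all $k$. The same holds for random amplitudes, with both errors averaged over them.
\end{lemma}

\begin{proof}
We use Blackwell's theorem \cite{Bl}: if one binary experiment allows at least as much power as another at every size, then a Markov kernel maps the two laws of the first to those of the second.

The most powerful test of size $\tau$ for $\mathcal N(0,1)$ against $\mathcal N(a,1)$ has power $\Prob\{V_a\le\tau\}$. This remains true for random $a\ge0$, since the likelihood ratio is still monotone. For $\Pi$ against $\Pi\cup\{V_{a'}\}$, rejecting when $(0,\tau]$ contains a point has size at most $\tau$ and at least this power. So a kernel maps the Poisson pair to the Gaussian pair.

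Divide the points of $\Pi_k$ by $n_k$ and give them independent uniform labels in $\{1,\dots,n_k\}$. This yields $n_k$ independent copies of $\Pi$. Under the alternative, a uniformly chosen copy has the extra point $V_{a'_k}$. Apply the kernel to each copy and then apply $T$. If necessary, increase the resulting test to size $\alpha$.
\end{proof}

For a probability vector $w$, let $N=\{(w_k/s,k):s\in\Pi_k,\ w_k>0\}$. Under the null hypothesis this is a Poisson process with intensity $\lambda(dy,k)=w_ky^{-2}dy$. For functions $v(y,k)$ define
\[
I_0(v)=\int_{y\le1}v\,d(N-\lambda),\qquad I(v)=I_0(v)+\sum_{N,\,y>1}v,\qquad
\|v\|^2=\int\frac{v^2\,d\lambda}{\max(1,y)^2}.
\]
Then $Z=Z(N)=I(y)-\gamma$ has the law of $\zeta$. Put
\[
W(z,t)=(z+t)_+-(z+t)\mathbf 1\{z>0\},\qquad J(v,c)=\E\,W(Z-q,I(v)-c).
\]
The function $W$ is non-negative and convex in $t$, so $J$ is convex in $(v,c)$. As a function of $z$, $W$ is supported in $[-|t|,|t|]$ and has integral $t^2/2$.

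\begin{lemma}\label{J}
In \emph{(i)} and \emph{(ii)}, let $\|v\|\le1$ and $|c|\le1$.

\emph{(i)} If $|v|\le y/4$ for $y>1$, then $J(v,c)\le C(\|v\|^2+c^2)$.

\emph{(ii)} If $-y\le v\le y^2$ for $y>1$, and $B\subseteq\{y>1\}$, then
\[
|J(v,c)-J(v\mathbf 1_{B^c},c)|\le C\lambda(B).
\]

\emph{(iii)} Let $w$ be concentrated on one level. Suppose that $\|\chi\|<\infty$ and that, as $\epsilon\downarrow0$, $\|v_\epsilon/\epsilon-\chi\|\to0$ and $\sup_{y>1}|v_\epsilon(y)|/y\to0$. Then, for every $c\in\mathbb R$,
\[
\epsilon^{-2}J(v_\epsilon,\epsilon c)\to J_0(\chi,c)\stackrel{\rm def}{=}\tfrac12\bigl[Q(\chi)+p(q)(c-c_0(\chi))^2\bigr],
\]
where
\begin{align*}
Q(\chi)&=\int\chi^2(y)p(q-y)\,\lambda(dy)+\iint\chi(y)\chi(y')\Gamma(y,y')\,\lambda(dy)\lambda(dy'),\\
c_0(\chi)&=\int\chi(y)\Bigl[\frac{p(q-y)}{p(q)}-\mathbf 1\{y\le1\}\Bigr]\lambda(dy).
\end{align*}
Moreover, $Q(y\log y)=D_\alpha\in(0,\infty)$.
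\end{lemma}

\begin{proof}
(i) Split $N$ into independent processes $N',N''$ of intensity $\lambda/2$. Write $Z-q=Z'+Z''$, where $Z'=I'(y)-(q+\gamma)/2$. Convexity and symmetry give
\[
J(v,c)\le\E\,W(Z'+Z'',t),\qquad t=2I'(v)-c .
\]
Up to a shift, $Z''$ has the law of $\zeta/2$. By \eqref{density}, the conditional expectation given $N'$ is therefore at most $Ct^2\min(1,e^{|t|-Z'})$.

In the rest of this part, sums run over the points of $N'$ with $y>1$. Let
\[
S=\sum y,\qquad t_0=2I_0'(v)-c,\qquad \Xi=|t_0|+|I_0'(y)|+|q+\gamma|.
\]
Then $|t-t_0|\le S/2$, whence $|t|-Z'\le\Xi-S/2$. By the Cauchy--Schwarz inequality, $(t-t_0)^2\le4S^2\sum v^2/y^2$. Also $S^2\min(1,e^{\Xi-S/2})\le C(1+\Xi^2)$. Since $\Xi$ is independent of the points with $y>1$,
\[
J(v,c)\le C\,\E t_0^2+C\,\E(1+\Xi^2)\,\E\sum v^2/y^2\le C(\|v\|^2+c^2).
\]

(ii) Put $Y_0=q+\gamma-I_0(y)$. If $Z\le q$, then $\sum_{N,\,y>1}y\le Y_0$, and hence $\sum_{N,\,y>1}v\le Y_0^2$. If $Z>q$, use $y+v\ge0$ to get $Z-q+I(v)\ge I_0(v)-Y_0$. In both cases
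\[
0\le W(Z-q,I(v)-c)\le1+|I_0(v)|+|Y_0|+Y_0^2 .
\]
The same bound holds for $v\mathbf 1_{B^c}$. It has bounded mean and is independent of the points in $B$. The two integrands agree unless $B$ contains a point, which has probability at most $\lambda(B)$.

(iii) First let $v_\epsilon=\epsilon\chi$, with $\chi$ bounded and supported in a compact subinterval of $(0,\infty)$. Write $Z=Z_1+Z_2$, where $Z_1$ is the sum of the points in that interval. The variable $Z_2$ is independent of $(Z_1,I(\chi))$. Its characteristic function is integrable, so it has a bounded continuous density $p_2$. By dominated convergence,
\begin{align*}
\epsilon^{-2}J(\epsilon\chi,\epsilon c)&=\E\int W(z,I(\chi)-c)\,p_2(q-Z_1+\epsilon z)\,dz\\
&\to\tfrac12\E\bigl[(I(\chi)-c)^2p_2(q-Z_1)\bigr].
\end{align*}
Since $\E p_2(s-Z_1)=p(s)$, the Mecke formula gives
\begin{align*}
\E\Bigl[p_2(q-Z_1)\sum_N\chi\Bigr]&=\int\chi\, p(q-y)\,d\lambda,\\
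\E\Bigl[p_2(q-Z_1)\Bigl(\sum_N\chi\Bigr)^2\Bigr]&=\int\chi^2p(q-y)\,d\lambda+\iint\chi(y)\chi(y')p(q-y-y')\,d\lambda\,d\lambda .
\end{align*}
Completing the square identifies the limit as $J_0(\chi,c)$.

The kernel $\Gamma$ vanishes on both axes, so \eqref{density} gives $|\Gamma(y,y')|\le Cyy'e^{-y-y'}$. Similarly, the bracket in $c_0$ is $O(ye^{-y})$. Thus $Q$ and $c_0$ are finite and continuous for the norm $\|\cdot\|$.

In the general case, take $\chi_0$ of the special form above, take $\rho\in(0,1)$, and put $\tilde v=v_\epsilon-\epsilon\chi_0$. Convexity gives
\begin{gather*}
J(v_\epsilon,\epsilon c)\le(1-\rho)J\Bigl(\frac{\epsilon\chi_0}{1-\rho},\frac{\epsilon c}{1-\rho}\Bigr)+\rho J(\tilde v/\rho,0),\\
J\bigl((1-\rho)\epsilon\chi_0,(1-\rho)\epsilon c\bigr)\le(1-\rho)J(v_\epsilon,\epsilon c)+\rho J\bigl(-(1-\rho)\tilde v/\rho,0\bigr).
\end{gather*}
Divide by $\epsilon^2$. By (i), the last term in each line has upper limit at most $C\|\chi-\chi_0\|^2/\rho$. Letting $\epsilon\to0$, then $\chi_0\to\chi$, and then $\rho\to0$ proves the convergence.

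Finally, $J\ge0$ and continuity show that $Q$ is non-negative. Suppose that $Q(\chi)=0$ for $\chi(y)=y\log y$. By the Cauchy--Schwarz inequality, $\chi$ is then $Q$-orthogonal to every function of finite norm. So, for almost all $y$,
\[
p(q-y)\,y\log y=-\int\Gamma(y,y')\chi(y')\,\lambda(dy')=O(y).
\]
This is impossible as $y\to0$, because $p(q)>0$.
\end{proof}

Now let $w$ have finite support, and choose amplitudes $a_k$ on it. Put
\[
\tau_k=w_k/n_k,\quad u_k=\Psi^{-1}(\tau_k),\quad x_k=a_k-u_k,\quad d_k=\tau_kf_{a_k}(\tau_k)=\frac{\phi(x_k)}{\varrho(u_k)},
\]
\[
\ell(y,k)=\frac{f_{a_k}(\tau_k/y)}{f_{a_k}(\tau_k)},\qquad v(y,k)=\ell(y,k)-y .
\]

\begin{lemma}\label{regret}
There is $u_0$ with the following property. If $u_k\ge u_0$ and $|x_k|\le\sqrt{u_k}$ on the support of $w$, then
\[
\max_F\sum_k\frac{w_k}{d_k}\bigl[b(\tau_k,a_k)-b_k(F,a_k)\bigr]=\min_cJ(v,c)\le C\sum_kw_k\frac{1+x_k^2}{u_k^2},
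\]
where $F$ ranges over the tests of size $\alpha$ in the Poisson model.
\end{lemma}

\begin{proof}
Under the alternative $(k,a_k)$, the extra point of $N$ is $(\tau_k/V_{a_k},k)$. Its density with respect to $\lambda$ is $d_k\ell/w_k$ on level $k$. The test $F^B=\mathbf 1\{Z>q\}$ has size $\alpha$ and errors $b(\tau_k,a_k)$. By the Mecke formula, the sum to be maximized equals $\E[(F-F^B)L]$, where $L=\sum_N\ell$ is integrable.

The variable $L_c=Z-q+I(v)-c$ differs from $L$ by a constant. Hence
\[
\E[(F-F^B)L]=\E[(F-F^B)L_c]\le\E[(L_c)_+-F^BL_c]=J(v,c).
\]
Equality holds for the Neyman--Pearson test and its threshold. This proves the identity.

For the bound, omit the index $k$. We have $\ell(y)=\exp\{a[u(\log y)-u]\}$. By concavity and \eqref{quantile}, $\ell(y)=y^\kappa e^{-\vartheta(y)}$, where
\[
\kappa=\frac a{\varrho(u)}=1+\frac xu+O(u^{-2}),\qquad 0\le\min\{1,\vartheta(y)\}\le\frac{C\log^2y}{u^2}.
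\]
The last upper bound is trivial when $\log y<-u^2/4$. For large $u_0$ we have $|\kappa-1|\le1/8$, and Taylor's formula in $\kappa$ gives
\begin{equation}\label{linear}
\Bigl|v(y)-\frac xu\,y\log y\Bigr|\le C\,\frac{1+x^2}{u^2}(1+\log^2y)\max(y^{7/8},y^{9/8}).
\end{equation}
The same representation shows that
\begin{equation}\label{large}
-y\le v(y)\le y^2\quad(y>1),\qquad \sup_{1<y\le u^4}\frac{|v(y)|}y\le\frac{C\log u}{\sqrt u}.
\end{equation}
By \eqref{linear}, $\|v\|^2\le C\sum_kw_k(1+x_k^2)/u_k^2$, which is at most one for large $u_0$. Apply Lemma \ref{J}(ii) with $c=0$ and $B=\{(y,k):y>u_k^4\}$, for which $\lambda(B)=\sum_kw_ku_k^{-4}$. Lemma \ref{J}(i) then completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{stringent}}

Take $w_k=1$. Write $b(a)=b(1/n_k,a)$ and $b^*(a)=\min_Fb_k(F,a)$, the minimum being over tests of size $\alpha$. The Neyman--Pearson test in the Poisson model depends only on $\Pi_k$. We transfer it to the Gaussian model by Proposition \ref{completion}, exactly as for $T_k^B$. Together with Lemma \ref{blackwell}, this gives
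\begin{equation}\label{sandwich}
b^*(a')\le\beta_k^*(a)\le b^*(a)+Cn_k^{-1/200},\qquad a'\ge a .
\end{equation}

\noindent\textbf{I. The error of the Bayes test.}
Let $x=a-u$. For $|x|\le\sqrt u$, Lemma \ref{regret} gives
\begin{equation}\label{one}
b(a)-b^*(a)=\frac{\phi(x)}{\varrho(u)}\min_cJ(v,c)\le\frac{C(1+x^2)\phi(x)}{u^3}.
\end{equation}
Consider a sequence along which $k\to\infty$ and $x\to x_0\in\mathbb R$. Truncate $v$ at $y=u^4$ by Lemma \ref{J}(ii), at cost $O(u^{-4})$. By \eqref{linear} and \eqref{large}, Lemma \ref{J}(iii) then applies with $\epsilon=1/u$ and $\chi=x_0\,y\log y$. So $u^2J(v,c/u)\to J_0(\chi,c)$ for every $c$.

These functions of $c$ are convex, and the limit is a strictly convex quadratic. Hence their minima converge to $x_0^2D_\alpha/2$. With \eqref{b} and \eqref{sandwich}, this proves \eqref{short} uniformly for bounded $x$. The inequality in \eqref{one} extends it to $|x|\le\sqrt u$.

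For $x>\sqrt u$, both errors in \eqref{short} are $O(u^{-4})$ by \eqref{tails}. For $x<-\sqrt u$, relations \eqref{tails}, \eqref{sandwich} and \eqref{one} give
\[
\beta_k^*(a)\ge b^*(u-\sqrt u)\ge1-\alpha-Cu^{-4}\ge b(a)-Cu^{-4}.
\]
This proves \eqref{short}. The function $x^2\phi(x)$ is largest at $x=\pm\sqrt2$, and $u^2\sim2\log n_k$. So $T_k^B$ attains the stated constant.

\medskip\noindent\textbf{II. A lower bound.}
Let the amplitude take the values $a_\pm=u\pm\sqrt2$ with equal probabilities. The two values of $d$ coincide. Hence the identity in Lemma \ref{regret} holds for the averaged errors, with $v=(v_++v_-)/2$.

The linear terms in \eqref{linear} cancel, so $\|v\|=O(u^{-2})$, and \eqref{large} still holds. Lemma \ref{J}(i) and (ii) give $J(v,0)=O(u^{-4})$. By Lemma \ref{blackwell}, every test of level $\alpha$ therefore satisfies
\[
\frac12\sum_\pm\beta_k(T,a_\pm)\ge\frac12\sum_\pm b(a_\pm)-Cu^{-5}.
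\]
Subtract $\frac12\sum_\pm\beta_k^*(a_\pm)$ and use \eqref{b} and \eqref{short}. \qed

\subsection{Proof of Theorem \ref{main}}

\noindent\textbf{I. A lower bound.}
We claim that for a sufficiently large $K=K(\alpha)$ there is no finitely supported probability vector $w$, with amplitudes $a_k\ge0$, such that
\begin{equation}\label{claim}
\beta_k^0(T,a_k)<b(w_k/n_k,a_k)-Kk^{-3/2}\quad\text{whenever }w_k>0 .
\end{equation}
Suppose that \eqref{claim} holds. Then $k>K^{2/3}$ on the support of $w$. So, for large $K$,
\[
u_k\ge\Psi^{-1}(1/n_k)\ge\sqrt k\ge u_0 .
\]
Since $\beta_k^0\ge0$, \eqref{tails} forces $a_k\le u_k+\sqrt{u_k}$. Put $a_k'=\max(a_k,u_k-\sqrt{u_k})$. Again by \eqref{tails}, $b(\tau_k,a'_k)\ge b(\tau_k,a_k)-Cu_k^{-4}$.

Apply Lemma \ref{regret}, with amplitudes $a'_k$, to the test $F$ of Lemma \ref{blackwell}. For at least one $k$ in the support,
\[
b(\tau_k,a_k')-\beta_k^0(T,a_k)\le Cd_k\frac{1+x_k^2}{u_k^2}\le Cu_k^{-3}\le Ck^{-3/2}.
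\]
For large $K$ this contradicts \eqref{claim}, which proves the claim.

For each $k$, consider the set of $s\in[0,1]$ such that
\[
\beta_k^0(T,a)\ge b(s/n_k,a)-Kk^{-3/2}\quad\text{for all }a\ge0 .
\]
By the claim, this set contains $1$. By continuity and monotonicity of $b$, it is an interval $[w_k^0,1]$. If $\sum_kw_k^0>1$, some finitely supported probability vector has $w_k<w_k^0$ on its support. It then satisfies \eqref{claim} for suitable amplitudes, which is impossible. Thus $\sum_kw_k^0\le1$, and any probability vector $w\ge w^0$ satisfies (ii).

\medskip\noindent\textbf{II. An upper bound.}
Use the couplings of Proposition \ref{completion} independently at all levels $k\ge k_0$. They all succeed with probability at least $1-\varepsilon$. For $\mu\le0$, the indicator in $T^B_{w,k_0}$ then equals $F^B$. Its mean is thus at most $\alpha+\varepsilon$, and the test has level $\alpha$.

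If $\mu_{k,i}=a'\ge a$, distinguish this entry. Adding points cannot decrease $Z$, so
\[
\E_\mu(1-T^B_{w,k_0})\le b(w_k/n_k,a')+\varepsilon+\varepsilon/\alpha .
\]
It remains to note that $b$ is non-increasing in the amplitude and $\varepsilon\le C2^{-k_0/200}$. \qed

\subsection{Proof of Theorem \ref{snr}}

For large $k$ and all $s\ge0$, we have $r_k(s)\ge\sqrt k$ and $r_k^2(s)=2k\log2+O(s+\log k)$. Therefore
\[
r_k'(s)=\frac1{\varrho(r_k(s))}=\frac1{\sqrt{2k\log2}}+O\Bigl(\frac{1+s}k\Bigr),\qquad 0<r_k'(s)\le k^{-1/2}.
\]
Proposition \ref{expansion} now gives, for all $H,H'\ge0$,
\begin{equation}\label{lin}
b\Bigl(\frac{e^{-H'}}{n_k},a_k(H)\Bigr)=(1-\alpha)\Bigl[\Psi(x)+\phi(x)\frac{H'-H}{\sqrt{2k\log2}}\Bigr]+O\Bigl(\frac{1+H^2+H'^2}k\Bigr).
\end{equation}
For bounded $k$ this relation is trivial.

Sums below run over the support of $\pi$. For numbers $\tilde w_k\in(0,1]$, write
\begin{align*}
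B(\tilde w)&=(1-\alpha)\Bigl[\Psi(x)+\phi(x)G_\pi\Bigl(\sum_k\pi_k^\dagger\log\frac1{\tilde w_k}-H\Bigr)\Bigr],\\
\Delta(\tilde w)&=\sum_k\frac{\pi_k}k\bigl(1+H^2+\log^2\tilde w_k\bigr).
\end{align*}
Given $T$, take $w$ from Theorem \ref{main}(ii) and put
\[
H_k'=\min\Bigl\{\log\frac1{w_k},\ \log\frac1{\tilde w_k}+1\Bigr\}\ge\log\frac1{\tilde w_k}+1-\frac{w_k}{\tilde w_k}.
\]
Since $e^{-H_k'}\ge w_k$, monotonicity of $b$ and \eqref{lin} yield
\begin{equation}\label{low}
\bar\beta_\pi(T,\mathbf a(H))\ge B(\tilde w)+(1-\alpha)\phi(x)G_\pi\Bigl(1-\sum_k\pi_k^\dagger\frac{w_k}{\tilde w_k}\Bigr)-C\Delta(\tilde w).
\end{equation}
Conversely, for any probability vector $w$ that is positive on the support of $\pi$, Theorem \ref{main}(i) and \eqref{lin} give
\begin{equation}\label{up}
\bar\beta_\pi(T^B_{w,k_0},\mathbf a(H))\le B(w)+C\Delta(w)+C2^{-k_0/200}+\sum_{k<k_0}\pi_k .
\end{equation}

Take $\tilde w=\pi^\dagger$ in \eqref{low}. Its middle term is then non-negative. Since $\pi_k^\dagger\ge\pi_k/\sqrt k$, we have $\Delta(\pi^\dagger)\le\Delta$. This proves the lower bound.

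For the upper bound we may assume that $\Delta$ is small, because $G_\pi(H_{\pi^\dagger}+H)\le C\sqrt\Delta$. Take $w=\pi^\dagger$ and $k_0=\lceil200\log_2(1/\Delta)\rceil$ in \eqref{up}. From $\pi_k/k\le\Delta$ we get $\log^2(k/\pi_k)\ge\log^2(1/\Delta)\ge k_0$. Hence
\[
\sum_{k<k_0}\pi_k\le\sum_k\frac{\pi_k}k\log^2\frac k{\pi_k}\le\Delta ,
\]
which completes the proof. \qed

\subsection{Proof of Theorem \ref{adapt}}

Let $\Lambda=\log(\omega_1/\omega_0)$, $\pi=\pi^\omega$ and
\[
H_\omega=\log\Lambda+\log\omega+\int_0^1\nu^\dagger(t)\log t\,dt .
\]
By Corollary \ref{oracle}, we must show that $\inf_T\sup_\omega[H(T,\pi^\omega)-H_\omega]\to0$.

All estimates below are uniform in $\omega\in[\omega_0,\omega_1]$. We have $\pi_k^\dagger=(1+o(1))\omega^{-1}\nu^\dagger(k/\omega)$ uniformly in $k$. The Riemann sums below converge because their integrands are $O(t^{-2/3})$ near zero. For $0\le H\le H_\omega+1$, the terms $\Delta(\cdot)$ that occur are $O(\omega^{-1}\log^3\omega)=o(G_\pi)$.

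\medskip\noindent\textbf{I. A lower bound.}
We average over the unknown prior, as in the redundancy bounds of universal coding \cite{Da}. The vector $w$ in \eqref{low} depends only on $T$. Choose $\tilde w_k=1/(k\Lambda)$, so that $\sum_k\pi_k^\dagger\log(1/\tilde w_k)=H_\omega+o(1)$. Then
\begin{align*}
\frac1\Lambda\int_{\omega_0}^{\omega_1}\sum_k\pi_k^\dagger\frac{w_k}{\tilde w_k}\,\frac{d\omega}\omega
&\le(1+o(1))\sum_kw_k\int_0^\infty\frac k\omega\,\nu^\dagger\Bigl(\frac k\omega\Bigr)\frac{d\omega}\omega\\
&=1+o(1).
\end{align*}
So $\sum_k\pi_k^\dagger w_k/\tilde w_k\le1+o(1)$ for some $\omega$. Fix $\epsilon>0$. For this $\omega$, \eqref{low} shows that eventually the average error exceeds $(1-\alpha)\Psi(x)$ for all $H\le H_\omega-\epsilon$, uniformly in $T$.

\medskip\noindent\textbf{II. An upper bound.}
Take $k_0=\lceil200\log_2\omega_1\rceil$ and
\[
w_k\propto\frac{\mathbf 1\{k\le\omega_1\}}{\max(k,\omega_0/\Lambda)}.
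\]
The normalizing sum is $\Lambda+O(\log\Lambda)$, and $\omega_0/(\Lambda\omega)\to0$. Hence $\sum_k\pi_k^\dagger\log(1/w_k)=H_\omega+o(1)$. The last two terms in \eqref{up} are $O(\omega^{-1}\log\omega_1)=o(G_\pi)$. So, for fixed $\epsilon\in(0,1)$, the average error at $H=H_\omega+\epsilon$ is eventually below $(1-\alpha)\Psi(x)$. \qed

\subsection{Proof of Theorem \ref{fixed}}

We start from the classical observation that similar tests of such hypotheses are trivial, cf.\ Lehmann \cite{L}. Suppose that $\E_\mu T=\alpha$ for all finitely supported $\mu\le0$. By analyticity, this identity extends to all finitely supported $\mu$. Then $\beta_k(T,a)\ge1-\alpha$ for all $k$ and $a$, and both assertions hold.

Otherwise there are a finitely supported $\mu^0\le0$ and $\alpha'\in(0,\alpha)$ with $\E_{\mu^0}T\le\alpha'$. Apply Theorem \ref{main}(ii) and Proposition \ref{expansion}, with $\alpha'$ in place of $\alpha$, to the test $X\mapsto T(X+\mu^0)$. For $k$ beyond the support of $\mu^0$, its error $\beta_k^0$ is at most $\beta_k(T,a)$. Since $w_k\le1$, we obtain
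\[
\beta_k(T,a)\ge(1-\alpha')\Psi\bigl(a-\sqrt{2\log n_k}\bigr)-o(1),\qquad k\to\infty,
\]
uniformly in $a$. This proves the first assertion.

Finally, $a_k(H)\le\sqrt{2\log n_k}+x+H/\sqrt k+o(1)$ as $k\to\infty$, uniformly in $H$. Averaging over $\pi^\omega$ gives
\[
\bar\beta_{\pi^\omega}(T,\mathbf a(H))\ge(1-\alpha')\Psi(x)-CH/\sqrt\omega-o(1).
\]
For a small $c>0$ and large $\omega$, this exceeds $(1-\alpha)\Psi(x)$ whenever $H\le c\sqrt\omega$. \qed

\begin{thebibliography}{99}
\bibitem{ABD} N. Akakpo, F. Balabdaoui and C. Durot. Testing monotonicity via local least concave majorants. \emph{Bernoulli} 20 (2014).
\bibitem{AS} D. Andrews and G. Soares. Inference for parameters defined by moment inequalities using generalized moment selection. \emph{Econometrica} 78 (2010).
\bibitem{A} T. Armstrong. A note on minimax testing and confidence intervals in moment inequality models. arXiv:1412.5656.
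\bibitem{Bl} D. Blackwell. Equivalent comparisons of experiments. \emph{Ann. Math. Statist.} 24 (1953).
\bibitem{BG} E. Burnaev and G. Golubev. On one problem in multichannel signal detection. \emph{Probl. Inf. Transm.} 53 (2017). arXiv:1712.06335.
\bibitem{BB} M. Burnashev and I. Begmatov. On a problem of signal detection leading to stable distributions. \emph{Theory Probab. Appl.} 35 (1990).
\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato. Inference on causal and structural parameters using many moment inequalities. \emph{Rev. Econ. Stud.} 86 (2019).
\bibitem{C} D. Chetverikov. Testing regression monotonicity in econometric models. \emph{Econometric Theory} 35 (2019).
\bibitem{Da} L. Davisson. Universal noiseless coding. \emph{IEEE Trans. Inform. Theory} 19 (1973).
\bibitem{DS} L. D\"umbgen and V. Spokoiny. Multiscale testing of qualitative hypotheses. \emph{Ann. Statist.} 29 (2001).
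\bibitem{GP} Yu. Golubev and C. Pouet. Multi-level Bayes and MAP monotonicity testing. arXiv:1909.09517.
\bibitem{IS} Yu. Ingster and I. Suslina. \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer, 2003.
\bibitem{LP} G. Last and M. Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.
\bibitem{L} E. Lehmann. Testing multiparameter hypotheses. \emph{Ann. Math. Statist.} 23 (1952).
\bibitem{SA} J. Sharpnack and E. Arias-Castro. Exact asymptotics for the scan statistic and fast alternatives. \emph{Electron. J. Stat.} 10 (2016).
\bibitem{Sp} E. Spj{\o}tvoll. On the optimality of some multiple comparison procedures. \emph{Ann. Math. Statist.} 43 (1972).
\bibitem{WP} G. Walther and A. Perry. Calibrating the scan statistic: finite sample performance vs.\ asymptotics. arXiv:2008.06136.
\bibitem{W} D. Wilson. The harmonic mean p-value for combining dependent tests. \emph{Proc. Natl. Acad. Sci. USA} 116 (2019).
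\bibitem{Z} V. Zolotarev. \emph{One-dimensional Stable Distributions}. Amer. Math. Soc., 1986.
\end{thebibliography}
\end{document}
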